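\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A note on convexity and blow up\\ for a planar randomly switched system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider Lagasquie's planar process, which switches at exponential times between two stable linear spirals. His main theorem says that its Lyapunov exponent tends to that of the spirals for slow and for fast switching, and that at any given switching rate it is positive for suitable spirals. We give a short proof of the whole theorem. In coordinates that depend on the current state, the undamped process is a rotation together with a squeeze of mean zero. The growth rate is then the average of a Taylor remainder of one convex function, and both the limits and the blow up follow. No invariant measure, averaging principle or theorem on random matrix products is used.
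\end{abstract}

\section{Introduction}

Linear differential equations whose matrix is driven by a Markov chain are among the simplest piecewise deterministic Markov processes in the sense of Davis \cite{dav}. Their stability cannot be read from that of the individual matrices. This note is about the planar equation
\begin{equation}\label{eq:ode}
\dot X_t=A_{I_t}X_t,\qquad X_0=x_0\in\dR^2\setminus\{0\},
\end{equation}
where, for $a,b>0$,
\[
A_0=\begin{pmatrix}-a&b\\-1/b&-a\end{pmatrix},\qquad
A_1=\begin{pmatrix}-a&1/b\\-b&-a\end{pmatrix},
\]
and where the Markov chain $(I_t)$ on $\{0,1\}$ leaves the state $i$ at rate $\lambda_i$, with
\[
\lambda_0=\beta u,\qquad \lambda_1=\beta(1-u),\qquad \beta>0,\quad u\in(0,1).
\]
Both matrices have eigenvalues $-a\pm\sqrt{-1}$. The object of interest is the Lyapunov exponent
\[
\chi=\chi(a,b,\beta,u)=\lim_{t\to+\infty}\frac1t\log\|X_t\|\quad\text{a.s.},
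\]
where $\|\cdot\|$ is the Euclidean norm.

For deterministic switching between two planar matrices, stability is characterized in \cite{bbm}. For Markov switching, Bena\"im, Le Borgne, Malrieu and Zitt \cite{blmz} showed that fast switching between two stable matrices can cause a blow up. Lawley, Mattingly and Reed \cite{lmr} then gave an example that blows up only at intermediate rates. Lagasquie introduced \eqref{eq:ode} and obtained the same phenomenon as his main result.

\begin{thm}[{\cite[Theorem 1.1]{lag}}]\label{thm:main}
Let $u\in(0,1)$.
\begin{enumerate}
\item[(i)] For all $a,b>0$, $\chi(a,b,\beta,u)$ tends to $-a$ as $\beta\to0$ and as $\beta\to+\infty$.
\item[(ii)] For each $\beta>0$, one can find $a,b>0$ with $\chi(a,b,\beta,u)>0$.
\end{enumerate}
\end{thm}

The proof in \cite{lag} computes the invariant density of the angle of $X_t$, as is done for related systems in \cite{blmz,lmr,sch}. This expresses $\chi$ as a double integral, which is then analysed separately as $\beta\to0$, as $\beta\to+\infty$ (by Laplace's method) and as $b\to+\infty$. The other route we know goes through general theorems. Positivity of $\chi+a$ for $b\neq1$ can be deduced from Furstenberg's theorem on products of random matrices \cite{fur}. Part (i) then follows from the slow and fast switching theorems of \cite{lmr}, the second of which rests on Kurtz's random Trotter formula \cite{kur}.

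We replace all of this by one change of coordinates and Taylor's formula at order two. The argument gives a more precise statement.

\begin{thm}\label{thm:bound}
Let $a,b,\beta>0$ and $u\in(0,1)$. The number $\chi+a$ does not depend on $a$, and
\begin{equation}\label{eq:bound}
0\leq\chi+a\leq\frac12\Bigl(b-\frac1b\Bigr)^2\frac{u(1-u)\beta}{1+u(1-u)\beta^2}.
\end{equation}
The first inequality is strict if $b\neq1$.
\end{thm}

Theorem \ref{thm:main} follows at once. For (i), the right side of \eqref{eq:bound} tends to $0$ as $\beta\to0$ and as $\beta\to+\infty$. For (ii), take any $b\neq1$, and then any $a>0$ smaller than the positive number $\chi+a$, which depends only on $(b,\beta,u)$.

Here is the idea. Call the matrix $\operatorname{diag}(e^s,e^{-s})$ a \emph{squeeze} of size $s$. We choose one system of coordinates for each state, so that jumps become squeezes of size $\pm\delta$. Between jumps, the motion of $e^{at}X_t$ is a rotation plus a continuous squeeze, which cancels the jumps on average. The logarithm of the norm is unchanged by rotations and convex in the size of a squeeze. It therefore grows on average, by at most $\delta^2$ per jump.

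Several ingredients are classical. Studying the drift of the logarithm of the norm goes back at least to Khasminskii \cite{kha}. Quadratic forms that depend on the state are a standard tool for jump linear systems, see for instance \cite{fl}. Centring the noise so that only a second order term survives is familiar from small noise expansions such as \cite{apw}. Identifying a pair of $2\times2$ matrices through traces is an old device, used for switched systems in \cite{bbm}. Our contribution is the exact centring of Lemma \ref{lem:coord}, valid for all values of the parameters, and the proof that it yields.

Section \ref{sec:squeeze} constructs the coordinates and gives a formula for $\chi$. Section \ref{sec:stab} deduces Theorem \ref{thm:bound}. To keep the note self-contained, Section \ref{sec:exist} checks, independently of the rest, that the limit $\chi$ exists and is a constant. The other results of \cite{lag}, such as those on periodic switching and heavy tails, are not considered here.

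\section{Study of the squeezed process}\label{sec:squeeze}

Set
\[
M_i=A_i+a\,\Id,\qquad
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
H=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
The matrices $M_i$ do not depend on $a$, the matrix $J$ generates the rotations, and $e^{sH}$ is the squeeze of size $s$.

For $\delta\geq0$ write $\omega_i=\sqrt{1+\lambda_i^2\delta^2}$, and consider the equation
\begin{equation}\label{eq:delta}
\omega_0\omega_1\cosh(2\delta)+\lambda_0\lambda_1\delta^2=\frac{b^2+b^{-2}}2 .
\end{equation}
Its left side increases continuously from $1$ to $+\infty$ with $\delta$. So there is a unique solution $\delta\geq0$, and $\delta>0$ if $b\neq1$. We fix this $\delta$ and put $\delta_0=\delta$, $\delta_1=-\delta$.

\begin{lem}\label{lem:coord}
There are invertible real matrices $P_0$ and $P_1=e^{\delta H}P_0$ such that
\[
P_iM_iP_i^{-1}=N_i,\qquad\text{where}\quad N_i=\omega_iJ-\lambda_i\delta_iH\quad(i=0,1).
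\]
\end{lem}

\begin{proof}
We need an invertible $P_0$ with $P_0M_i=K_iP_0$ for $i=0,1$, where
\[
K_0=N_0=\begin{pmatrix}-\lambda_0\delta&\omega_0\\-\omega_0&\lambda_0\delta\end{pmatrix},\qquad
K_1=e^{-\delta H}N_1e^{\delta H}=\begin{pmatrix}\lambda_1\delta&\omega_1e^{-2\delta}\\-\omega_1e^{2\delta}&-\lambda_1\delta\end{pmatrix}.
\]
Both have trace $0$ and determinant $1$, so $K_i^2=-\Id$. The product $K_0K_1$ has determinant $1$ and, by \eqref{eq:delta}, trace $-b^2-b^{-2}$. Hence $K_0K_1v=-b^2v$ for some real $v\neq0$, that is, $K_1v=b^2K_0v$. Put $w=-bK_0v$. Then
\[
K_0v=-\tfrac1b\,w,\qquad K_0w=b\,v,\qquad K_1v=-b\,w,\qquad K_1w=\tfrac1b\,v,
\]
where the second and fourth identities come from the first and third by $K_i^2=-\Id$. Since $K_0$ has no real eigenvector, $(v,w)$ is a basis. Take for $P_0$ the matrix with columns $v$ and $w$.
\end{proof}

We define the \emph{squeezed process} by
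\[
Y_t=e^{at}P_{I_t}X_t .
\]
By Lemma \ref{lem:coord}, it solves $\dot Y_t=N_iY_t$ while $I_t=i$, and it is multiplied by $e^{\delta_iH}$ when the chain leaves $i$. For $y=(y_1,y_2)\neq0$, let
\[
\varphi_y(s)=\log\|e^{sH}y\|=\tfrac12\log\bigl(e^{2s}y_1^2+e^{-2s}y_2^2\bigr).
\]
Differentiating gives
\begin{equation}\label{eq:phi}
\varphi_y'(s)=\frac{e^{2s}y_1^2-e^{-2s}y_2^2}{e^{2s}y_1^2+e^{-2s}y_2^2}\in[-1,1],\qquad
\varphi_y''(s)=\frac{8y_1^2y_2^2}{(e^{2s}y_1^2+e^{-2s}y_2^2)^2}\in[0,2].
\end{equation}

\begin{prop}\label{prop:chi}
Let $G_i(y)=\lambda_i\bigl(\varphi_y(\delta_i)-\varphi_y(0)-\delta_i\varphi_y'(0)\bigr)$. Then
\begin{equation}\label{eq:chi}
\chi+a=\lim_{t\to+\infty}\frac1t\,\dE\int_0^tG_{I_s}(Y_s)\,ds .
\end{equation}
\end{prop}

\begin{proof}
Suppose that $(Y_t,I_t)=(y,i)$. Since $\langle y,Jy\rangle=0$, the derivative of $\log\|Y_t\|$ along the flow is
\[
\frac{\langle y,N_iy\rangle}{\|y\|^2}=-\lambda_i\delta_i\frac{\langle y,Hy\rangle}{\|y\|^2}=-\lambda_i\delta_i\varphi_y'(0).
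\]
In addition, $\log\|Y_t\|$ jumps by $\varphi_y(\delta_i)-\varphi_y(0)$ at rate $\lambda_i$. The generator of $(Y_t,I_t)$ therefore sends $\log\|y\|$ to $G_i(y)$. The derivative and the jumps are bounded by \eqref{eq:phi}, and so are the rates, so Dynkin's formula applies:
\[
\dE\log\|Y_t\|-\dE\log\|Y_0\|=\dE\int_0^tG_{I_s}(Y_s)\,ds .
\]
Now $\log\|Y_t\|-\log\|X_t\|-at$ is bounded, because $P_0$ and $P_1$ are invertible. Also $t\mapsto\log\|X_t\|$ is Lipschitz with constant $\max_i\|A_i\|$, so $t^{-1}\dE\log\|X_t\|\to\chi$ by bounded convergence. It remains to divide by $t$.
\end{proof}

\section{Stability and blow up of the switched process}\label{sec:stab}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
The number $\chi+a$ is the growth rate of $e^{at}X_t$. This process solves \eqref{eq:ode} with $M_i$ in place of $A_i$, so it does not depend on $a$.

By Taylor's formula, $G_i(y)=\frac12\lambda_i\delta^2\varphi_y''(s)$ for some $s$. Thus \eqref{eq:phi} gives
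\begin{equation}\label{eq:G}
0\leq G_i(y)\leq\lambda_i\delta^2,\qquad\text{and}\qquad G_i(y)>0\ \text{ if }\ \delta y_1y_2\neq0 .
\end{equation}

\emph{The two bounds.} Since $\dP(I_s=1)\to u$, we have $\dE\lambda_{I_s}\to2u(1-u)\beta$. By \eqref{eq:chi} and \eqref{eq:G},
\[
0\leq\chi+a\leq2u(1-u)\beta\,\delta^2 .
\]
We have $\omega_0\omega_1\geq1+\lambda_0\lambda_1\delta^2$ by the Cauchy--Schwarz inequality, and $\cosh(2\delta)\geq1+2\delta^2$. So the left side of \eqref{eq:delta} is at least $1+2(1+\lambda_0\lambda_1)\delta^2$, while its right side equals $1+\frac12(b-1/b)^2$. Hence
\[
\delta^2\leq\frac{(b-1/b)^2}{4\bigl(1+u(1-u)\beta^2\bigr)},
\]
and \eqref{eq:bound} is proved.

\emph{Strict positivity.} Let $b\neq1$, so that $\delta>0$. We show that each half turn made without a jump contributes a fixed positive amount to the integral in \eqref{eq:chi}. Since $N_i^2=-\Id$, we have $e^{sN_i}=(\cos s)\Id+(\sin s)N_i$. Let $z=(1,1)$. As $(z,N_iz)$ is a basis, every $y\neq0$ is a multiple of $e^{\tau N_i}z$ for some $\tau$. Moreover $G_i(ry)=G_i(y)$ for real $r\neq0$, so the continuous function $s\mapsto G_i(e^{sN_i}z)$ is $\pi$-periodic. By \eqref{eq:G} it is nonnegative, and positive at $s=0$. Therefore
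\[
\int_0^\pi G_i(e^{sN_i}y)\,ds=\int_0^\pi G_i(e^{sN_i}z)\,ds=:c_i>0\qquad\text{for all }y\neq0 .
\]
Each interval $[n\pi,(n+1)\pi]$ is free of jumps with probability at least $e^{-\beta\pi}$. Since $G_i\geq0$, formula \eqref{eq:chi} yields $\chi+a\geq\pi^{-1}e^{-\beta\pi}\min(c_0,c_1)>0$.
\end{proof}

\begin{rem}
Fix $a>0$ and $b\neq1$, and put $m=(b-1/b)^2/(2a)$. By \eqref{eq:bound}, $\chi\geq0$ forces $\beta\leq m$ and $u(1-u)\beta\geq1/m$. So the pairs $(\beta,u)$ that produce a blow up lie in a compact subset of $(0,+\infty)\times(0,1)$, as was observed numerically in \cite[Figure 3]{lag}.
\end{rem}

\section{A quick look at the existence of the exponent}\label{sec:exist}

The statement of Theorem \ref{thm:main} presupposes the following fact. It comes from a standard regeneration argument.

\begin{lem}
Let $a,b,\beta>0$ and $u\in(0,1)$. Almost surely, $t^{-1}\log\|X_t\|$ converges to a constant that depends neither on $x_0\neq0$ nor on $I_0$.
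\end{lem}

\begin{proof}
The point $X_t$ turns clockwise with angular speed between $b$ and $1/b$, so its visits to the horizontal axis form a discrete sequence of stopping times. Let $S_1<S_2<\cdots$ be those at which $I_t=0$. Since $e^{\pi A_0}=-e^{-a\pi}\Id$, every closed interval of length $\pi$ spent in state $0$ contains one of them. Given the past up to a finite stopping time $T$, the probability that $I_t=0$ throughout $[T+1,T+1+\pi]$ is at least
\[
e^{-\lambda_0\pi}\min_i\dP(I_1=0\mid I_0=i)>0 .
\]
Hence $S_1$ and the gaps $S_{n+1}-S_n$ have exponentially small tails. By linearity and the strong Markov property, the pairs
\[
\bigl(S_{n+1}-S_n,\ \log\|X_{S_{n+1}}\|-\log\|X_{S_n}\|\bigr),\qquad n\geq1,
\]
are independent, with a common law that does not depend on $(x_0,I_0)$. They are integrable because $t\mapsto\log\|X_t\|$ is Lipschitz with constant $\max_i\|A_i\|$. The strong law of large numbers gives the claimed convergence along $(S_n)$, and also $S_{n+1}/S_n\to1$. The Lipschitz bound then extends the convergence to all $t\to+\infty$.
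\end{proof}

\end{document}
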